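# Exact Semidefinite Programs for Pulses and Wavelets

Claude

*Autonomous unpublished manuscript*

***Abstract*—Atomic norm minimization over a continuous dictionary is usually approximated on a grid, with line spectral estimation the standard exception. We ask which other waveforms lead to an exact semidefinite program, wherever the samples are taken. For translates of a real analytic pulse on the line, the answer is the pulses with an algebraic addition theorem. In two or more dimensions, no smooth integrable point spread function qualifies. Nevertheless, exact programs exist for several two-parameter dictionaries: Lorentzians of unknown position and width, Poisson and Cauchy wavelets, and damped exponentials. These follow from a general criterion that lets each dual certificate be flat in one direction.**

## I. Introduction

Delay estimation, imaging and wavelet analysis model a signal as a short sum of shifted or dilated copies of one waveform. The associated atomic norm is convex, but its dual ball is defined by infinitely many inequalities. Tang, Bhaskar and Recht [1] proved that discretizing the parameters gives convergent approximations. Part of their motivation was that they knew just one dictionary with few parameters, that of line spectra [2], for which a semidefinite program (SDP) gives the norm exactly. We ask which waveforms share this property.

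Further explicit examples come from matrix pencils [3]. Scheiderer showed that convex hulls of semialgebraic curves always have SDP descriptions [4], and that convex hulls of surfaces need not [5]. Helton and Nie's sufficient condition holds in any dimension but requires positive curvature [6]. A nonnegative polynomial on a compact nonsingular real surface is a sum of squares [7], but the degrees are not uniformly bounded [8]. Accordingly, finite convergence results [9] and convergence rates [10] for moment hierarchies do not supply one SDP that is exact for all data.

We first classify the real analytic pulses that give an exact SDP for delay estimation (Theorem 1), and rule out every smooth integrable point spread function in imaging (Theorem 2). These results build on [4] and [5], and they suggest that a second parameter destroys exactness.

Our main result shows that it need not. Under a finiteness condition, a rational dictionary with any number of parameters has an exact SDP if its dual certificates have at most one degenerate direction at each peak (Theorem 3). This covers a family of wavelets (Theorem 4). It also covers the system identification norm of Shah, Bhaskar, Tang and Recht [11] with impulse response samples (Theorem 5), which they computed by discretization. We know of no earlier exact SDP for these two-parameter dictionaries.

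Section II sets up the problem. Section III treats translates and proves the general criterion, Section IV applies it, and Section V lists what remains open.

## II. Signal Model and Problem Setup

Let $\mathbb F=\mathbb R$ or $\mathbb C$, and let $a:\Omega\to\mathbb F^p$ be a bounded family of atoms. The atomic ball $B$ is the closed convex hull of the vectors $\zeta a(\omega)$ with $\zeta\in\mathbb F$, $|\zeta|=1$. We say that the atoms *generate* $B$. The dual ball is

$$B^\circ=\{z:\ |\langle z,a(\omega)\rangle|\le1\ \text{ for all }\omega\in\Omega\}.$$

The dictionary is *exact* if $B$, or equivalently $B^\circ$, is a linear image of an affine section of a positive semidefinite cone. Basis Pursuit and the LASSO are then finite SDPs for every sensing matrix. An exact dictionary has a semialgebraic ball.

A *pattern* is a finite set of distinct sample locations $t_1,\dots,t_p$. Given a waveform $g$, we study

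1) translates: $[a(\omega)]_j=g(t_j-\omega)$, with $\omega$ in a compact box $\Omega\subset\mathbb R^d$ with nonempty interior;
2) wavelets: $[a(\mu,\sigma)]_j=g((t_j-\mu)/\sigma)$, with $\mu\in\mathbb R$ and $\sigma>0$.

Unlike [1], we allow wavelets all positions and scales. The following link to sums of squares is standard; see [5], [12], [13].

**Proposition 1:**

1) Suppose there is a finite-dimensional space $V$ of real functions on $\Omega$ such that $1-|\langle z,a(\cdot)\rangle|^2$ is a sum of squares from $V$ for every $z\in B^\circ$. Then the dictionary is exact.
2) If the dictionary is exact, there is a finite-dimensional space $V$ of semialgebraic functions on $B$ such that $1-\mathrm{Re}\langle z,\cdot\rangle$ is a sum of squares from $V$ for every $z\in B^\circ$.

*Proof:* For 1), let $v$ be a vector of basis functions of $V$. Then $z\in B^\circ$ if and only if there are matrices $Z,Q$ with

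$$\begin{bmatrix}Z&z\\ z^*&1\end{bmatrix}\succeq0,\qquad Q\succeq0,\qquad 1-a(\omega)^*Za(\omega)\equiv v(\omega)^TQv(\omega). \tag{1}$$

For necessity take $Z=zz^*$. The identity defines an affine subspace of the pairs $(Z,Q)$, so it amounts to finitely many linear equations.

For 2), write $B=\pi(L\cap\mathbb S_+)$. After restricting to a face of the cone, $L$ contains a positive definite matrix. Choose semialgebraically a matrix $X(x)\in L\cap\mathbb S_+$ above each $x\in B$. SDP duality gives $1-\mathrm{Re}\langle z,x\rangle=c_z+\mathrm{tr}(A_zX(x))$ with $c_z\ge0$ and $A_z\succeq0$. Let $V$ be spanned by $1$ and the entries of $X(x)^{1/2}$. ∎

## III. Exactness Results

### A. Delay Estimation

We begin with a necessary condition.

**Lemma 1:** Let $C$ be the convex hull of finitely many compact arcs, each analytic with nonzero derivative between its endpoints. Suppose $C$ is semialgebraic and is not the convex hull of the endpoints. Then on one of the arcs, every two coordinate functions are algebraically dependent.

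*Proof:* If $C$ were a polytope, some vertex would be an interior point of an arc. The functionals maximized at that vertex contain an open set, and all of them annihilate the tangent vector. This is impossible.

So the extreme points of $C$ form an infinite semialgebraic set. It lies on the arcs and hence has dimension one. In particular, it meets one arc at uncountably many parameter values. Any two coordinates satisfy a nontrivial polynomial relation on this set, and by analyticity the relation holds on that whole arc. ∎

For translates with $d=1$, call a pattern *regular* if the atoms span at least three dimensions and $a'$ does not vanish on $\Omega$.

**Theorem 1:** Let $\mathbb F=\mathbb R$. Let $g:\mathbb R\to\mathbb R$ be analytic, with translates spanning at least three dimensions. The following are equivalent:

1) the dictionary of translates is exact for every pattern;
2) $g(t)$ is an algebraic function of $t$, of $e^{ct}$ for some $c\in\mathbb C$, or of a Weierstrass elliptic function $\wp(t)$.

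If these fail, there is a countable set $E$ such that every exact regular pattern has all its differences $t_j-t_l$ in $E$.

*Proof:* Assume 2), and let $\varphi$ be the function $t$, $e^{ct}$ or $\wp$ in question. Each $\varphi(t_j-\omega)$ is algebraic over $\mathbb C(\varphi(\omega))$, so $a(\Omega)$ lies on a real algebraic curve. A connected subset of such a curve is a finite union of points and arcs, and is therefore semialgebraic. By [4], the closed convex hull of a semialgebraic set of dimension at most one has an SDP description. Applying this to $\pm a(\Omega)$ proves 1).

For the other claims, let $E$ be the set of $s$ for which $g(\cdot)$ and $g(\cdot+s)$ are algebraically dependent. The endpoints of the arcs $\pm a(\Omega)$ span at most a plane. By Lemma 1, an exact regular pattern therefore has all its differences in $E$. Regular patterns exist by compactness of $\Omega$, and they stay regular when samples are added. Thus 1) implies $E=\mathbb R$. It remains to deduce 2) when $E$ is uncountable.

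Let $\Delta_n(t,s)$ be the Wronskian in $t$ of the functions $g(t)^ig(t+s)^j$, $0\le i,j\le n$. Then $s\in E$ exactly when $\Delta_n(\cdot,s)\equiv0$ for some $n$. One $n$ serves uncountably many $s$, so $\Delta_n$ vanishes identically, also at nearby complex arguments.

Let $\gamma$ be a local inverse of $g$. The holomorphic function $g(\gamma(X)+\gamma(Y))$ is now algebraic in each variable when the other is fixed. Such a function is algebraic [14, Ch. IX]. Hence

$$P\big(g(u),g(v),g(u+v)\big)=0$$

for a nonzero polynomial $P$. By the Weierstrass–Phragmén theorem [15], a holomorphic germ with such an addition theorem is of the form 2). ∎

The pulses $1/(1+t^2)$, $\operatorname{sech}t$ and Jacobi's $\operatorname{dn}t$ thus never need a grid. For the Gaussian, $E=\{0\}$, since $e^{-t^2}$ is transcendental over $\mathbb C(e^{2st})$. No regular pattern makes the Gaussian exact.

### B. Imaging

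The next proof transfers Scheiderer's obstruction [5] to sampled translates, using a rescaling argument of the kind found in [16].

**Theorem 2:** Let $\mathbb F=\mathbb R$ and $d\ge2$, and let $g:\mathbb R^d\to\mathbb R$ be smooth, integrable and nonzero. There are $R,h>0$ such that the dictionary of translates is not exact for any pattern that comes within $h$ of every point of $[-R,R]^d$.

*Proof:* Motzkin's sextic is nonnegative and is not a sum of squares. Adding $\delta(1+|X|^2)^3$ for small $\delta>0$ gives a sextic $P\ge\delta|X|^6$ that is still not a sum of squares. For $\xi\in\Omega$ and $0<t\le1$, put

$$Q_{\xi,t}(\omega)=1-c\,t^6P((\omega-\xi)/t).$$

These polynomials have bounded coefficients. Fix $c>0$ so small that all of them are nonnegative on $\Omega$.

The translates of $g$ span a dense subspace of $C^\infty(\mathbb R^d)$. Indeed, a compactly supported distribution $u$ with $u*g=0$ has an entire Fourier transform that vanishes wherever $\hat g\ne0$, so $u=0$. Given $\gamma>0$, we can therefore choose $R,h$ so that the functions $\langle z,a(\cdot)\rangle$ approximate each monomial of degree at most six within $\gamma$ in $C^7(\Omega)$.

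For small $\gamma$, a combination $\eta_{\xi,t}$ of these approximants, with uniformly bounded coefficients, has the same derivatives as $Q_{\xi,t}$ at $\xi$ through order six. Its seventh derivatives are $O(\gamma)$. Taking $\gamma$ small enough gives

$$|\eta_{\xi,t}-Q_{\xi,t}|\le C\gamma|\omega-\xi|^7\le c\delta|\omega-\xi|^6\le1-Q_{\xi,t} \tag{2}$$

on $\Omega$. Hence $|\eta_{\xi,t}|\le1$.

Suppose the dictionary is exact, and take $V$ from Proposition 1. Partition $B$ into finitely many semialgebraic manifolds on which the functions in $V$ are smooth. Their preimages under $a$ are locally closed and cover $\Omega$, so one contains a closed ball $N$. Let $\xi$ be its center, and let $v$ be an $L^2(N)$-orthonormal basis of the smooth functions $V\circ a$ on $N$.

On $N$ we have $1-\eta_{\xi,t}=|M_tv|^2$, and integration shows that the square matrices $M_t$ are bounded. On bounded sets of $X$, the map $t^{-3}M_tv(\xi+tX)$ is a cubic polynomial map plus $O(t)$. By (2), its squared length tends to $cP(X)$ as $t\to0$. A subsequence of the cubic maps therefore converges, and its limit expresses $cP$ as a sum of squares. This is a contradiction. ∎

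### C. Certificates With One Flat Direction

The preceding proof used certificates whose Hessians degenerate in at least two directions. We now show that one degenerate direction can be allowed.

**A1:** The atoms span $\mathbb F^p$. There are finitely many *charts*, each consisting of an open set $U\subset\mathbb R^d$, a compact box $K\subset U$, and a rational map $b:U\to B$ without poles. The sets $b(K)$ together generate $B$.

In a chart, write $f_z=1-|\langle z,b\rangle|^2$ for $z\in B^\circ$. This function is nonnegative on $U$.

**A2:** At every zero of every $f_z$, the Hessian has rank at least $d-1$.

**A3:** In each chart, all but finitely many of the functions $f_z$ have finitely many zeros. For the others, the zero set near any nonisolated zero is the graph of a rational map of one coordinate.

**Theorem 3:** Under Assumptions A1–A3, the dictionary is exact.

Fix a chart, and let $q>0$ be a common polynomial denominator of the $f_z$. The set $\mathcal F=\{qf_z:z\in B^\circ\}$ is a compact semialgebraic set of polynomials. Call a polynomial $A$ *$r$-positive* if $A(0)\ge1/r$ and both its degree and the moduli of its coefficients are at most $r$.

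**Lemma 2:** Fix $f_0\in\mathcal F$ and a point of $K$, taken as the origin. There are a polynomial $D$ with $D(0)>0$ and an integer $r$ such that every $f\in\mathcal F$ with $\|f-f_0\|\le1/r$ satisfies

$$D^mf=\sum_iA_ip_i^2, \tag{3}$$

where $0\le m\le r$, each $A_i$ is $r$-positive, and each $p_i$ is a polynomial of degree at most $r$.

We split off the nondegenerate variables as Fefferman and Phong do [17]. That step produces squares of implicit functions that vary with $f$. The main task is to replace them, without error, by polynomials over a fixed denominator.

*Proof:* If $f_0(0)>0$, write $f=f\cdot1^2$. So let $f_0(0)=0$. By A2, there are linear coordinates $(x,y)\in\mathbb R\times\mathbb R^{d-1}$ with $\partial_y^2f_0(0)=2I$. If the zero is not isolated, we can take $x$ to be the coordinate in A3, because the tangent to the zero curve spans the kernel of the Hessian.

*Step 1: reduction to one variable.* The equation $\partial_yf(x,y)=0$ has a local solution $y=Y_f(x)$, analytic in $(x,f)$ near $(0,f_0)$. Put

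$$\phi_f(x)=f(x,Y_f(x))=\sum_{j\ge0}c_j(f)x^j.$$

This is nonnegative for small real $x$ when $f\in\mathcal F$.

We use a standard Noetherian argument (cf. [18]). The ideal of analytic germs at $f_0$ generated by the $c_j$ is generated by some $c_0,\dots,c_J$. In the ring of germs at $(0,f_0)$, the function $\phi$ lies in $(c_0,\dots,c_J,x^n)$ for every $n$. Krull's intersection theorem gives

$$\phi_f(x)=\sum_{j\le J}c_j(f)\psi_j(x,f) \tag{4}$$

with $\psi_j$ analytic. Set $\epsilon(f)=(\sum_{j\le J}c_j(f)^2)^{1/2}$.

*Step 2: a first rational approximation.* We claim that for $f\in\mathcal F$ near $f_0$,

$$Y_f-T_f=O(\epsilon(f)) \tag{5}$$

on a fixed complex disc, where the entries of $T_f$ lie in a fixed finite-dimensional subspace of $\mathbb R[x,1/D]$.

If the zero is isolated, then $\epsilon(f_0)>0$, and we take $T_f=0$ and $D=1$.

Otherwise $Y_{f_0}$ is rational by A3. Choose $D(x)$, with $D(0)>0$, so that $Y_{f_0}$ and $[\partial_y^2f_0(x,Y_{f_0})]^{-1}$ have entries in $\mathbb R[x,1/D]$. By (4), $\epsilon(f)=0$ forces $f$ to vanish on a curve. So by A3, $f_0$ is the only zero of $\epsilon$ in a neighborhood of $f_0$ in $\mathcal F$. The Łojasiewicz inequality [19] then gives $\epsilon(f)\ge c\|f-f_0\|^N$ for some $c>0$ and integer $N$.

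Let $T_f$ be the Taylor polynomial of $Y_f$ of degree $N$ in the variable $f-f_0$. Implicit differentiation shows that its coefficients lie in $\mathbb R[x,1/D]$. This proves (5).

*Step 3: an identity.* For any map $Z(x)$, put $h=y-Z(x)$. Taylor's formula reads

$$f=f(x,Z)+\partial_yf(x,Z)^Th+h^THh,\qquad H=\int_0^1(1-t)\,\partial_y^2f(x,Z+th)\,dt. \tag{6}$$

The entries of $H$ are polynomials in $x,y,Z$. With $e=d-1\ge1$,

$$h^THh=\sum_i\Big(H_{ii}-\frac{e-1}{e}\Big)h_i^2+\sum_{i<j}\sum_\pm\Big(\frac1{2e}\pm\frac{H_{ij}}2\Big)(h_i\pm h_j)^2. \tag{7}$$

When $H(0)$ is near $I$, the weights in (7) are bounded below by a positive constant at the origin. For $d=1$ these terms are absent. In the nonisolated case, taking $Z=Y_{f_0}$ proves (3) for $f_0$ itself.

*Step 4: the exact correction.* Suppose the lemma fails for this $D$. Then there are $f_\nu\to f_0$ in $\mathcal F$ such that $f_\nu$ has no representation (3) with $r=\nu$. By Steps 2 and 3, we may assume $\epsilon_\nu=\epsilon(f_\nu)>0$. We will find one $r$ that serves a subsequence, which is a contradiction.

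By (4), a subsequence of $\phi_{f_\nu}/\epsilon_\nu$ converges uniformly on a complex disc. The limit is not identically zero, because its first $J+1$ Taylor coefficients form a unit vector. It is nonnegative on the real axis, so it equals $x^{2n}u(x)$ with $u(0)>0$. On a smaller disc, Hurwitz's theorem gives

$$\phi_{f_\nu}=\epsilon_\nu W_\nu u_\nu,\qquad u_\nu\to u,$$

where $W_\nu$ is a real monic polynomial of degree $2n$ whose roots tend to zero. This polynomial is nonnegative on an interval containing all its real roots, hence on $\mathbb R$. So $\epsilon_\nu W_\nu$ is a sum of two squares of polynomials of degree at most $n$. Note also that $\epsilon_\nu W_\nu(0)\to0$, since $\phi_{f_\nu}(0)\to0$.

Divide the bounded map $(Y_{f_\nu}-T_{f_\nu})/\epsilon_\nu$ by $W_\nu$, obtaining a holomorphic quotient $v_\nu$ and a real polynomial remainder $R_\nu$ of degree less than $2n$. Both are bounded on a smaller disc by Cauchy's formula. Define

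$$Z_\nu=T_{f_\nu}+\epsilon_\nu R_\nu,\qquad\text{so that}\qquad Y_{f_\nu}-Z_\nu=\epsilon_\nu W_\nu v_\nu.$$

In particular, $Z_\nu(0)\to0$. Expanding about $Y_{f_\nu}$, where $\partial_yf_\nu$ vanishes, gives

$$f_\nu(x,Z_\nu)=\epsilon_\nu W_\nu\alpha_\nu,\qquad \partial_yf_\nu(x,Z_\nu)=\epsilon_\nu W_\nu\beta_\nu. \tag{8}$$

Here $\alpha_\nu=u_\nu+O(\epsilon_\nu W_\nu)$ and $\beta_\nu$ are holomorphic and uniformly bounded.

For a fixed $m$, multiplying the left sides of (8) by $D^m$ gives polynomials of bounded degree. These are divisible by $W_\nu$ as polynomials, because all roots of $W_\nu$ lie in the disc. Thus $D^m\alpha_\nu$ and $D^m\beta_\nu$ are polynomials of bounded degree. They are bounded on the disc, so their coefficients are bounded. The same holds for $D^mZ_\nu$ and, after increasing $m$, for $D^mH$.

Identity (6) becomes

$$f_\nu=(\alpha_\nu+\beta_\nu^Th)\,\epsilon_\nu W_\nu+h^THh.$$

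At the origin, $\alpha_\nu+\beta_\nu^Th\to u(0)>0$ and $H\to I$. Multiplying by $D^m$ and using (7) gives (3) with $r$ independent of $\nu$. ∎

*Proof of Theorem 3:* Work near the origin of Lemma 2. For small $\kappa=\kappa(r,d)<1$, every $r$-positive polynomial $A=\sum A_\alpha\omega^\alpha$ has the form

$$A=\Big(A(0)-\kappa\sum_{\alpha\ne0}|A_\alpha|\Big)+\sum_{\alpha\ne0}|A_\alpha|\big(\kappa+\operatorname{sgn}(A_\alpha)\,\omega^\alpha\big)$$

with a positive first term. The functions $\kappa\pm\omega^\alpha$ are nonnegative for $\|\omega\|_\infty\le\kappa$.

By (3), on a fixed neighborhood of the origin, every $f/q$ with $f$ near $f_0$ is therefore a sum of squares from the span of the finitely many functions

$$\omega^\beta\sqrt{\chi/(qD^m)},\qquad \chi\in\{1\}\cup\{\kappa\pm\omega^\alpha:1\le|\alpha|\le r\},\quad |\beta|\le r,\quad 0\le m\le r.$$

For fixed $f_0$, cover $K$ by finitely many such neighborhoods, refine the cover to a partition, and extend the functions by zero. This gives one space on $K$ that serves all $f$ near $f_0$. Since $\mathcal F$ is compact, a finite sum of these spaces serves all of $\mathcal F$. Apply Proposition 1 to the disjoint union of the boxes $K$. ∎

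## IV. Two-Parameter Dictionaries

In our applications, A2 comes from a Laplacian that cannot vanish, and A3 from classifying the curves on which a certificate can peak.

We write $S^*(w)=\overline{S(\bar w)}$ and use a classical fact about Schwarz functions [20]: if $S$ is rational and $\bar w=S(w)$ on an arc, then $S$ has degree one. Indeed, $S^*\circ S$ is the identity on the arc, and hence everywhere.

### A. Wavelets

**Theorem 4:** The wavelet dictionary is exact for every pattern in the following cases, where $k$ is an integer:

1) $\mathbb F=\mathbb R$ and $g(t)=\mathrm{Re}\,[\zeta(t-i)^{-k}]$, with $k\ge1$ and $\zeta\in\mathbb C\setminus\{0\}$;
2) $\mathbb F=\mathbb C$ and $g(t)=(t-i)^{-k}$, with $k\ge2$.

In the other direction, let $\mathbb F=\mathbb R$ and let $g\ne0$ be real analytic and vanish at infinity. If its wavelet dictionary is exact for every pattern, then $g$ is algebraic.

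Case 1) contains the Lorentzian $1/(1+t^2)$ and the Poisson wavelets. Case 2) consists of the Cauchy, or Paul, wavelets. The last statement excludes the Gaussian and the Mexican hat.

*Proof: Assumption A1.* We use $p+1$ charts with $U=\mathbb R^2$. Chart $j$ is given by $\sigma=x^2$, $\mu=t_j-x^2y$, and the last chart by $\sigma=x^{-2}$, $\mu=-y/x^2$. The atoms become, respectively,

$$b_l(x,y)=g\big(y+(t_l-t_j)/x^2\big),\qquad b_l(x,y)=g(y+t_lx^2). \tag{9}$$

These extend to rational maps without real poles. At $x=0$ they equal $g(y)e_j$ and $g(y)(1,\dots,1)$. In particular the atoms span $\mathbb F^p$, so the extreme points of $B$ are bounded away from zero.

If an atom is bounded away from zero, then $(t_j-\mu)/\sigma$ is bounded for some $j$. The atom then comes from a bounded part of chart $j$ if $\sigma\le1$, and of the last chart if $\sigma\ge1$. This proves A1.

*Assumption A2.* Put $w=\mu+i\sigma$. The certificate $\eta=\langle z,a\rangle$ satisfies $\eta=\sigma^k\,\mathrm{Re}F(w)$ in case 1) and $|\eta|=\sigma^k|F(w)|$ in case 2), where

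$$F(w)=\sum_jc_j(t_j-w)^{-k}, \tag{10}$$

with $c_j=\zeta z_j$ and $c_j=\bar z_j$ respectively. Consider a point with $\sigma>0$ and $|\eta|=1$.

In case 1), change the sign of $z$ so that $\eta=1$ there. The nonnegative function $\sigma^{-k}(1-\eta)=\sigma^{-k}-\mathrm{Re}F$ vanishes at this point and has Laplacian $k(k+1)\sigma^{-k-2}>0$. In case 2), the point is a maximum of $\log|\eta|$, whose Laplacian is $-k/\sigma^2$. In both cases $1-|\eta|^2$ has nonzero Hessian. The charts are local diffeomorphisms for $x\ne0$, so A2 holds there.

Applying this to $z=e_j/\max|g|$ shows that the global maxima of $|g|^2$ are nondegenerate. On the line $x=0$ we have $f_z=1-c|g(y)|^2$ for a constant $c$. So $\partial_y^2f_z>0$ at any zero on that line, and A2 holds there too.

*Assumption A3.* There are finitely many zeros with $x=0$. If $f_z$ has infinitely many zeros, then $|\eta|=1$ on an algebraic arc $\Gamma$ in the half-plane $\sigma>0$. We show that $F$ then has only one pole.

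In case 1), we may assume $\eta=1$ on $\Gamma$. The gradient of $\eta$ vanishes there, so

$$F(w)+F^*(\bar w)=2\sigma^{-k},\qquad F'(w)=ik\sigma^{-k-1}. \tag{11}$$

Shrink $\Gamma$ so that it lies on an irreducible curve. On the compact Riemann surface of that curve, $w$ and $\bar w$ extend to nonconstant meromorphic functions $w$ and $\tilde w$. Both identities persist, with $\sigma=(w-\tilde w)/2i$.

Let $w_0\in\mathbb C$ be a zero of $F'$, and take a point of the surface where $w=w_0$. The second identity forces $\sigma=\infty$, so $\tilde w=\infty$. Since $F^*(\infty)=0$, the first gives $F(w_0)=0$. It follows that $F'/F$ has no finite zero. It has a simple zero at infinity, because $F(\infty)=0$. So $F'/F$ has exactly one pole, and therefore so does $F$.

In case 2), stationarity of $\sigma^{2k}|F|^2$ on $\Gamma$ gives

$$\bar w=S(w):=w+2kF(w)/F'(w).$$

Thus $S$ has degree one, and $F'/F=2k/(S(w)-w)$ has at most two finite poles. If $F$ had two poles, it would have no finite zero, so it would be a multiple of $(w-t_j)^{-k}(w-t_l)^{-k}$. The partial fraction expansion of this product has a nonzero term of order $k-1\ge1$, contradicting (10).

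In both cases, then, $z$ is a multiple of some $e_l$, and $f_z=1-|b_l|^2/\max|g|^2$. There are finitely many such functions. By (9), their zero curves are graphs of rational functions of $x$. This proves A3, and Theorem 3 gives exactness.

*Necessity.* Normalize $\max|g|=1$ and take $t_1=0$. The face of $B$ on which the first coordinate equals one is semialgebraic. It is the convex hull of the arcs

$$s\mapsto g(y)\,\big(g(y+t_ls)\big)_l,\qquad 0\le s\le\infty,$$

where $y$ runs over the finitely many maximizers of $|g|$.

Take $t_2=1$. For all but countably many $t_3$, the functions $g'(y+s)$ and $g'(y+t_3s)$ have no common zero $s>0$, so the arcs have nonzero derivative. Since $g$ is not a polynomial, its dilates about $y$ span an infinite-dimensional space. We can thus add samples until the dimension of the face exceeds the number of endpoints.

Now add a sample $\lambda$. By Lemma 1, $g(y+s)$ and $g(y+\lambda s)$ are algebraically dependent for some maximizer $y$. The Wronskian argument of Theorem 1 shows that one $y$ and one degree bound serve all $\lambda$.

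Let $cs^m$ be the first nonzero Taylor term of $g(y+s)-g(y)$. As $\lambda\to0$, the function $\lambda^{-m}(g(y+\lambda s)-g(y))$ tends to $cs^m$. Algebraic dependence of bounded degree passes to this limit after normalizing the coefficients. Hence $g(y+s)$ is algebraic over $\mathbb R(s)$. ∎

### B. Damped Exponentials

The atoms of [11] are the transfer functions $(1-|w|^2)/(\lambda-w)$ with a pole $w$ in the unit disc. Their first $p$ impulse response coefficients are

$$a(w)=(1-|w|^2)\,(1,w,\dots,w^{p-1}),\qquad |w|<1. \tag{12}$$

**Theorem 5:** For $\mathbb F=\mathbb C$ and every $p$, the dictionary (12) is exact.

*Proof:* The atoms span $\mathbb C^p$ and tend to zero as $|w|\to1$. So A1 holds with the Cartesian chart $|w|<1/2$ and the two polar charts $w=\pm y(1+ix)/(1-ix)$, $0<y<1$.

A certificate has modulus $(1-|w|^2)|F(w)|$ with $F$ a polynomial. At a peak, its logarithm has Laplacian $-4/(1-|w|^2)^2$. This gives A2.

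On an arc of peaks, stationarity gives $\bar w=S(w):=F'/(2F+wF')$. Hence $S$ has degree one, and $F'/F=2S/(1-wS)$. If $S(\infty)\ne0$, then $F'/F\sim-2/w$ at infinity, which is impossible for a polynomial. So $S(\infty)=0$, and $S^*\circ S=\mathrm{id}$ forces $S=c/w$.

It follows that $F$ is a monomial of some degree $1\le m<p$. Its peaks form the circle $|w|^2=m/(m+2)$. This circle misses the Cartesian chart and is a line $y=\text{const}$ in the polar charts. Only finitely many functions $f_z$ arise in this way, so A3 holds and Theorem 3 applies. ∎

## V. Conclusions

For translates of a real analytic pulse, exactness for all sampling patterns is equivalent to an algebraic addition theorem. In imaging it fails for every smooth integrable point spread function. Lorentzians of unknown width, Poisson and Cauchy wavelets, and damped exponentials are exact despite having two parameters, because a differential equation keeps their certificates from being flat in both directions.

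Theorem 3 relies on compactness and gives no bound on the size of the program (1), so discretization may remain the faster method. We have not determined which other algebraic wavelets are exact, nor whether Theorem 4 survives when position and scale are confined to a rectangle. The radar dictionary of [1] is also left open.
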